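\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,parskip}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lb}{\underline{\gamma}}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{crly}{Corollary}
\newtheorem{algm}{Algorithm}
\newtheorem{dfn}{Definition}

\begin{document}

\title{Near-Optimal Model Reduction of Nonstationary Systems Interconnected over Treelike Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how close a tractable method can come to the best structure-preserving reduced order model of a network of discrete-time, linear time-varying subsystems whose links have a latency of one step. The graph is assumed to be treelike: its distances agree within a fixed factor with those of a tree of bounded degree. Given budgets $r_T\ge r_S\ge1$ for the dimension of every temporal and every spatial state, we use semidefinite programming to compute a lower bound on the $\ell_2$-induced error of all models within budget, together with a model on the same graph. For $N$ subsystems and a horizon $L$, this model meets the budgets within a factor $O(\Lambda)$, where $\Lambda=\log(2N)\log(2Nr_T/r_S)$. Its error meets the lower bound within a factor $O(\Lambda+\log L)$. Structured gramians need not exist. For exponentially stable systems, the result extends to the infinite horizon with an additional error that decays exponentially in $L$. Two examples show that balanced truncation has no such guarantee, and that lower bounds based on ranks across cuts cannot provide one on square grids.
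\end{abstract}

\section{Introduction}
A model of a network has two kinds of complexity. Each subsystem stores a \emph{temporal state}, and each link carries a \emph{spatial state}. A useful reduced order model makes both small while respecting the graph and its latencies. The basic problem is therefore to find, for prescribed dimensions of these states, the network that is closest to a given system in the $\ell_2$-induced norm.

The main tool has been balanced truncation (BT) with block-diagonal generalized gramians; see \cite{beck1996}, \cite{li2005}, \cite{murray2009}, and the survey of \cite{cheng2021}. \cite{aboujaoude2017} develop it for linear time-varying (LTV) subsystems on arbitrary directed graphs. They truncate temporal and spatial states alike, and they extend the error bounds of \cite{rantzer2004}. This approach has two limitations. First, the gramians exist only for strongly stable systems. Second, the error is bounded by entries of gramians chosen heuristically, and these entries do not reveal how well another network of the same order could do.

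For a single system, Hankel singular values give such lower bounds, and Hankel-norm approximation turns them into models \citep{glover1984,veen1994}. Related results for several subsystems cover only parts of our problem. \cite{chandrasekaran2019} ask when low ranks across the cuts of a graph yield a compact representation of a matrix. \cite{amsel2025} approximate a matrix by a hierarchically semiseparable one, with a squared Frobenius error within a logarithmic factor of the optimum. Neither setting has latencies. \cite{aspeel2024} reduce the traffic on one causal link, without a guarantee of optimality at nonzero error.

The present work solves the network problem up to logarithmic factors in the order and in the error, for treelike graphs and uniform budgets $r_T\ge r_S\ge1$. Treelike graphs include two-way chains, bounded-degree trees, and strips of bounded width, with or without further links of bounded range. Take, for instance, $r_T=r_S=r$. For every causal system with $N$ subsystems and horizon $L$, we compute a network whose states have dimension $O(r\log^2N)$. Its error is at most $O(\log^2N+\log L)$ times the least error of \emph{any} network on the same graph with states of dimension $r$. The latencies are respected exactly, and the factors do not depend on the order of the given system or on its input and output dimensions. To our knowledge, no earlier structure-preserving method has a comparable guarantee. The constants are large, and we make no claim about numerical performance.

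Our construction borrows the nested bases of the fast multipole method and of $\mathcal H^2$-matrices \citep{greengard1987,hackbusch2000}. Two further ingredients are needed. Interactions are sorted by the time they have to spare once their travel time is deducted, which makes the computation compatible with the latencies. The bases on each scale are chosen jointly by a semidefinite program (SDP), which keeps the errors of different subsystems from accumulating.

Section~\ref{sec:prelim} fixes the framework and collects the tools. Section~\ref{sec:method} gives the method and bounds the order of its output, and Section~\ref{sec:error} proves the lower and upper error bounds. The infinite horizon and eventually time-periodic systems are covered in Section~\ref{sec:etp}. Section~\ref{sec:examples} contains the two examples, and Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries}\label{sec:prelim}
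\subsection{Notation}
Matrices are real, and logarithms are to base $2$. We write $\|M\|$ for the induced $2$-norm of $M$, and $\sigma_i(M)$ for its $i$th largest singular value, which is zero for $i>\rank\,M$. The directed graph $\mathcal G(V,E)$ has $N\ge2$ vertices, and the elements of $E$ are called links. The length of a shortest directed path from $l$ to $k$ is $\delta(l,k)$.

\begin{dfn}
Let $\Delta\ge2$ be an integer. The graph $\mathcal G$ is $\Delta$-treelike if there is an undirected tree $\mathcal T$ on $V$, with degrees at most $\Delta$, whose distance $d$ satisfies $d(l,k)/\Delta\le\delta(l,k)\le\Delta\,d(l,k)$ for all $l,k\in V$.
\end{dfn}

Cycles and one-way links are allowed. Every strongly connected graph is $N$-treelike, but our interest is in families where $\Delta$ stays fixed as $N$ grows. Until Section~\ref{sec:examples}, $\mathcal G$ is $\Delta$-treelike and $\mathcal T$ is given. \emph{The constants in $O(\cdot)$, and those denoted by $c$, depend only on $\Delta$.}

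Put $\cB(z)=\{i\in V\,|\,d(i,z)\le\Delta\}$. This set has $O(1)$ elements, and $\delta(i,z),\delta(z,i)\le\Delta^2$ for $i\in\cB(z)$. The ends of a link are within tree distance $\Delta$, so each vertex meets $O(1)$ links.

\begin{lmm}\label{lem:geometry}
(a) If $z$ is an end of an edge of $\mathcal T$, every link between the two sides of that edge has both ends in $\cB(z)$. (b) A shortest directed path stays within tree distance $2\Delta^3$ of the tree path between its ends.
\end{lmm}
\begin{proof}
In (a), the tree path between the ends of the link contains $z$ and has length at most $\Delta$. For (b), let $v$ lie on the directed path but not on the tree path, and let $z$ be the nearest vertex of the tree path. Let $i$ be the last vertex before $v$, and $i'$ the first after $v$, that lie outside the component of $\mathcal T-z$ containing $v$. By (a), $i,i'\in\cB(z)$. Hence $d(z,v)\le d(i,v)\le\Delta\,\delta(i,v)\le\Delta\,\delta(i,i')\le2\Delta^3$.
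\end{proof}

\subsection{State-Space Representation}
We use the framework of \cite{farhood2015} and \cite{aboujaoude2017}. A \emph{model} on $\mathcal G$ has a temporal state $x^{(k)}(t)$ for each vertex and a spatial state $x^{(ij)}(t)$ for each link, all initially zero. The vectors $x^{(k)}_\In$ and $x^{(k)}_\Out$ collect the spatial states entering and leaving $k$, and
\begin{equation}\label{eq:model}
\begin{bmatrix}x^{(k)}(t+1)\\x^{(k)}_\Out(t+1)\\y^{(k)}(t)\end{bmatrix}
=\begin{bmatrix}A^{(k)}(t)&B^{(k)}(t)\\C^{(k)}(t)&D^{(k)}(t)\end{bmatrix}
\begin{bmatrix}x^{(k)}(t)\\x^{(k)}_\In(t)\\u^{(k)}(t)\end{bmatrix}.
\end{equation}
All dimensions may vary with time and location. The model has \emph{order $(r_T,r_S)$} if its temporal states have dimension at most $r_T$ and its spatial states have dimension at most $r_S$. Equivalently, it is a linear procedure in which, at each step, a vertex stores at most $r_T$ scalars and a link carries at most $r_S$ scalars.

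Let $\mathcal M(r_T,r_S)$ be the set of input-output maps of such models. We fix integers $r_T\ge r_S\ge1$ and define
\[
\opt(G)=\inf_{\hat G\in\mathcal M(r_T,r_S)}\|G-\hat G\|,\qquad \theta=r_T/r_S,\qquad \Lambda=\log(2N)\log(2N\theta).
\]
Until Section~\ref{sec:etp}, time ranges over $0\le t<L$, and $G$ is any causal linear map from the inputs $u^{(k)}(t)$ to the outputs $y^{(k)}(t)$. It may come from a model of high order, on $\mathcal G$ or on another graph.

A \emph{site} is a pair $(t,k)$. The part of $G$ from the input at site $a$ to the output at site $b$ is $G_{ba}$. For sets of sites $\cI$ and $\cO$, the corresponding submatrix is $G_{\cO\cI}$. For a set $\mathcal P$ of pairs of sites, $G[\mathcal P]$ keeps the entries $G_{ba}$ with $(a,b)\in\mathcal P$ and replaces the others by zero.

\subsection{Analysis Results}
Join $(t,k)$ to $(t+1,k)$ by an arc of weight $r_T$. For $(i,j)\in E$, join $(t,i)$ to $(t+1,j)$ by an arc of weight $r_S$. The capacity $\capa(\cI,\cO)$ is the least weight of a set of arcs that meets every directed path from $\cI$ to $\cO$. It is infinite if $\cI$ and $\cO$ intersect. Let $\mathcal C(r_T,r_S)$ be the set of matrices $\hat G$ that satisfy the \emph{cut inequalities}
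\begin{equation}\label{eq:cut}
\rank\,\hat G_{\cO\cI}\le\capa(\cI,\cO)\qquad\mbox{for all }\cI,\cO.
\end{equation}
The next lemma is the cut-set bound of linear network coding \citep{koetter2003}. It holds on every graph.

\begin{lmm}\label{lem:cut}
$\mathcal M(r_T,r_S)\subseteq\mathcal C(r_T,r_S)$.
\end{lmm}
\begin{proof}
For $a\ne b$, iterating (\ref{eq:model}) expresses $\hat G_{ba}$ as a sum of matrix products, one for each directed path from $a$ to $b$. Group the paths by their first arc $e$ in a given cut. Then $\hat G_{\cO\cI}=\sum_eY_eR_e$, where the number of rows of $R_e$ is the dimension of the state on $e$.
\end{proof}

For a strictly block lower triangular matrix $F$, let $\mathcal H_n(F)$ be the submatrix with block rows $\ge n$ and block columns $<n$. We use the following theorem of \cite{veen1994}; see also \citet[Chapter 10]{dewilde1998}. If $\gamma>0$ is not a singular value of any $\mathcal H_n(F)$, then one can compute a strictly causal LTV system $\tilde F$ with $\max_n\|\mathcal H_n(F-\tilde F)\|\le\gamma$. Its state dimension at step $n$ is at most the number of singular values of $\mathcal H_n(F)$ above $\gamma$.

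\begin{lmm}\label{lem:hankel}
Let $F$ have at most $L$ block rows and columns, and put $\gamma_*=\max_n\sigma_{\rho+1}(\mathcal H_n(F))$. One can compute a strictly causal LTV system $\tilde F$, with at most $\rho$ states, such that $\|F-\tilde F\|\le2\lceil\log L\rceil\gamma_*$.
\end{lmm}
\begin{proof}
If $\gamma_*=0$, take a minimal realization of $F$. Otherwise, apply the theorem with an admissible $\gamma\in(\gamma_*,2\gamma_*)$. Repeated halving of the index range writes $F-\tilde F$ as a sum of $\lceil\log L\rceil$ matrices. Each is a direct sum of submatrices of the $\mathcal H_n(F-\tilde F)$, and so has norm at most $\gamma$.
\end{proof}

\begin{lmm}\label{lem:overlap}
Let $X=\sum_iX_i$, where $X_i$ is supported on $\cI_i\times\cO_i$. If each site lies in at most $n$ of the sets $\cI_i$ and at most $n$ of the sets $\cO_i$, then $\|X\|\le n\max_i\|X_i\|$.
\end{lmm}
\begin{proof}
We have $|v^TXu|\le\max_i\|X_i\|\sum_i\|v_{\cO_i}\|\|u_{\cI_i}\|$. By the Cauchy--Schwarz inequality, the sum is at most $n\|v\|\|u\|$.
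\end{proof}

\section{Multiscale Model Reduction}\label{sec:method}
The \emph{slack} from $a=(s,l)$ to $b=(t,k)$ is
\[
\omega(a,b)=t-s-\delta(l,k).
\]
No path leads from $a$ to $b$ when the slack is negative. When it is about $2^j$, there is time to compress about $2^j$ consecutive inputs of a group of nearby subsystems, and to transmit the result over $2^j$ steps. The method does this on all scales at once.

\subsection{Space-Time Decomposition}
\paragraph{Clusters and cells.}
A subtree of $\mathcal T$ with $n\ge2$ vertices has a vertex whose removal leaves components of size at most $n/2$. Cutting the edge to the largest component gives two subtrees, each with at least $n/(2\Delta)$ vertices. Starting from $V$, repeat this until only single vertices remain, and call the vertex sets that occur \emph{pieces}. The depth $H$ of the recursion is $O(\log N)$. Each piece is joined to its complement by at most $H$ tree edges.

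Put $\lambda_j=2^j$ and $\mu_j=\max\{1,\lambda_j/(4\Delta\theta)\}$, and let $J$ be the first index with $\mu_J\ge N$. Then $H(J+1)=O(\Lambda)$. For $0\le j\le J$, a \emph{cluster} of level $j$ is a maximal piece with at most $\mu_j$ vertices. The clusters of each level partition $V$. They are single vertices at level $0$, and $V$ is the only cluster of level $J$. Every cluster $S$ of level $j$ satisfies
\begin{equation}\label{eq:cluster}
\delta(l,k)\le\lambda_j/4\ \mbox{ for }l,k\in S,\qquad \lambda_jr_S=O(|S|r_T),\qquad |S|r_T\le\lambda_jr_S\ \mbox{ if }|S|\ge2.
\end{equation}
The first and third relations hold because $|S|\ge2$ implies $|S|\le\lambda_j/(4\Delta\theta)$. The second follows from $|S|>\mu_j/(2\Delta)$. This is true for $S\ne V$ because the parent piece has more than $\mu_j$ vertices, and for $S=V$ by the choice of $J$.

\emph{Slot $p$} of level $j$ is the time interval $[p\lambda_j,(p+1)\lambda_j)$. A \emph{cell} of level $j$ consists of the sites with time in one slot and vertex in one cluster of that level. Cells of level $0$ are single sites, and each cell of level $j+1$ is a union of cells of level $j$, called its children.

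\paragraph{Routes and labels.}
A \emph{route} of level $j$ is a triple $(U,U',z)$ of one of two kinds:
\begin{itemize}
\item In an \emph{external} route, $U$ and $U'$ are the two parts, in either order, of a piece with more than $\mu_j$ vertices. The \emph{hub} $z$ is the end in $U$ of the tree edge between them.
\item In an \emph{internal} route, $U=U'$ is a cluster of level $j$. The hub $z$ is a fixed vertex of that cluster.
\end{itemize}
The sets $U$ and $U'$ are unions of clusters of level $j$, and the products $U\times U'$ partition $V\times V$. A vertex lies in at most $H+1$ of the sets $U$, and in at most $H+1$ of the sets $U'$.

Fix a route of level $j$. For $a=(s,l)$ with $l\in U$ and $b=(t,k)$ with $k\in U'$, put $\alpha(a)=s+\delta(l,z)$ and $\beta(b)=t-\delta(z,k)$. If $Q$ and $Q'$ are the level-$j$ cells of $a$ and $b$, define the labels
\[
\alpha_j(a)=\Big\lfloor\lambda_j^{-1}\min_Q\alpha\Big\rfloor,\qquad \beta_j(b)=\Big\lfloor\lambda_j^{-1}\min_{Q'}\beta\Big\rfloor,\qquad \omega_j(a,b)=\beta_j(b)-\alpha_j(a).
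\]
The labels of a pair $(a,b)$ always refer to the unique route of level $j$ that contains $(l,k)$. For a fixed route and cluster, $\alpha_j$ and $\beta_j$ increase by one from each slot to the next. By (\ref{eq:cluster}),
\begin{equation}\label{eq:labels}
\alpha_j\le\alpha/\lambda_j<\alpha_j+3\qquad\mbox{and}\qquad\beta_j\le\beta/\lambda_j<\beta_j+3.
\end{equation}
The difference $\omega-(\beta-\alpha)=\delta(l,z)+\delta(z,k)-\delta(l,k)$ is nonnegative. It is at most $\lambda_j/2$ on an internal route. It is at most $2\Delta^2$ on an external route, because every path from $l$ to $k$ meets $\cB(z)$. Thus, with $g=2\Delta^2+3$,
\begin{equation}\label{eq:slack}
|\omega/\lambda_j-\omega_j|<g.
\end{equation}
Let $\cN_j$ be the set of pairs with $|\omega_j|\le3g$. On $\cN_j$, we have $|\omega|<4g\lambda_j$, and hence $|\omega_{j+1}|<3g$. Therefore $\cN_0\subseteq\cN_1\subseteq\cdots\subseteq\cN_J$.

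\paragraph{Blocks.}
For $0\le j<J$, partition $\cN_{j+1}\setminus\cN_j$ according to the route of level $j$ and the four labels $\alpha_j,\alpha_{j+1},\beta_j,\beta_{j+1}$. The parts are the \emph{blocks of level $j$}. Each route of level $j$ lies within one route of level $j+1$, and the labels decide membership in $\cN_{j+1}\setminus\cN_j$. So each block is a product $\cI\times\cO$, where $\cI$ and $\cO$ are unions of level-$j$ cells with at most one cell per cluster.

Finally, partition $\cN_0$ according to the route of level $0$ and the two vectors
\begin{equation}\label{eq:profile}
\big(s+\delta(l,i)\big)_{i\in\cB(z)}\qquad\mbox{and}\qquad\big(t-\delta(i,k)\big)_{i\in\cB(z)}.
\end{equation}
These vectors have $\alpha_0$ and $\beta_0$ among their entries, so the parts are again products. We call them \emph{fast blocks}.

\begin{lmm}\label{lem:blocks}
Put $m=1+(H+1)(6g+1)$.
\begin{itemize}
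\item[(a)] $\cN_j$ is a union of products of level-$j$ cells, and it contains $Q\times Q$ for each such cell $Q$. Every matrix $X$ satisfies $\|X[\cN_j^c]\|\le m\|X\|$.
\item[(b)] On a block of level $j$, $3g<|\omega_j|<9g$. A given route has $O(1)$ blocks of level $j$ with a given value of $\alpha_j$, and $O(1)$ with a given value of $\beta_j$. The same counts hold for fast blocks, with $j=0$.
\item[(c)] If $Q$ is a cell with cluster $S$, then $\capa(Q,Q^c)$ and $\capa(Q^c,Q)$ are $O(H|S|r_T)$.
\item[(d)] On an external route, a block of level $j$ has capacity $O(\lambda_jr_S)$, and a fast block has capacity $O(r_S)$. On any route, a block of level $j$ with $\omega_j<0$ has capacity zero.
\end{itemize}
\end{lmm}
\begin{proof}
(a) The labels are constant on cells. On $Q\times Q$, we have $|\omega|\le2\lambda_j$, so $|\omega_j|\le3g$ by (\ref{eq:slack}). Fixing the route, $\alpha_j$, and $\beta_j$ partitions $\cN_j$ into products. On either side, a site occurs in at most $(H+1)(6g+1)$ of them. Lemma~\ref{lem:overlap} gives $\|X[\cN_j]\|\le(m-1)\|X\|$.

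(b) On $\cN_{j+1}$, we have $|\omega|<8g\lambda_j$, so $|\omega_j|<9g$. The hubs of a level-$j$ route and of the level-$(j+1)$ route containing it either coincide or lie in one cluster of level $j+1$. Thus (\ref{eq:cluster}) and (\ref{eq:labels}) give $|\alpha_j-2\alpha_{j+1}|\le6$ and $|\beta_j-2\beta_{j+1}|\le6$. Either $\alpha_j$ or $\beta_j$ therefore leaves $O(1)$ choices for the other three labels. For fast blocks, $|\beta_0-\alpha_0|\le3g$, and the entries of the two vectors in (\ref{eq:profile}) are within $\Delta^2$ of $\alpha_0$ and $\beta_0$, respectively.

(c) Let $Q$ have level $j$. The arcs that start in $Q$ at its last time-step have total weight $O(|S|r_T)$. Every other arc leaving $Q$ follows a link out of $S$. There are $O(H)$ such links by Lemma~\ref{lem:geometry}(a). They contribute $O(H\lambda_jr_S)$, which is $O(H|S|r_T)$ by (\ref{eq:cluster}). The arcs entering $Q$ are counted in the same way.

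(d) A path from $a\in\cI$ to $b\in\cO$ must use a link with both ends in $\cB(z)$. It does so at a time between $\alpha(a)-\Delta^2$ and $\beta(b)+\Delta^2$. By (\ref{eq:labels}) and $\omega_j<9g$, these times lie in one interval of length $O(\lambda_j)$ for the whole block. Cutting the $O(1)$ links during this interval proves the bounds, with $j=0$ for fast blocks. Lastly, $\omega_j<-3g$ implies $\omega<0$ by (\ref{eq:slack}), and then there is no path at all.
\end{proof}

\subsection{Joint Truncation}
Compressing each cell by its own singular value decomposition (SVD) is not sufficient. For example, let $K=[K_1\ \cdots\ K_n]$ with $K_i=[2e_i\ \ 2e_{n+i}\ \ e_0]$, where $e_0,\ldots,e_{2n}$ are orthonormal. Truncating each $K_i$ to rank two by its SVD leaves an error of $\sqrt n$. Keeping only the last column of each $K_i$ leaves an error of $2$. We therefore choose the subspaces together, using the standard convex relaxation of projections \citep{overton1992}.

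\begin{lmm}\label{lem:sdp}
Let the columns of $K$ be divided into groups $Q$, with budgets $\rho_Q\ge0$. Let $\eta^2$, with $\eta\ge0$, be the optimal value of the SDP
\begin{equation}\label{eq:sdp}
\min\ \|K(I-\Pi)K^T\|\quad\mbox{subject to}\quad\Pi=\diag(\Pi_Q),\quad0\preceq\Pi_Q\preceq I,\quad\tr\,\Pi_Q\le\rho_Q.
\end{equation}
An optimal solution yields an orthogonal projection $P=\diag(P_Q)$ with $\rank\,P_Q\le2\rho_Q$ and $\|K(I-P)\|\le\sqrt2\,\eta$.
\end{lmm}
\begin{proof}
Let $P_Q$ project onto the eigenvectors of $\Pi_Q$ with eigenvalue at least $1/2$. The trace constraint bounds its rank. Also, $I-P\preceq2(I-\Pi)$, and so $K(I-P)K^T\preceq2\eta^2I$.
\end{proof}

We now split $G$ by scale. Put
\[
M_{\rm f}=G[\cN_0],\qquad M_j=G[\cN_{j+1}\setminus\cN_j],\qquad K_j=G[\cN_j^c],
\]
so that $G=M_{\rm f}+K_0$ and $K_j=M_j+K_{j+1}$. At level $J$, a site in slot $p$ has $\alpha_J=p$ and $\beta_J=p-1$. Let $g'=3g+1$. As $G$ is causal, $K_J$ consists of the entries of $G$ from slots $p$ to slots $p'>p+g'$. We regard it as strictly block lower triangular by giving output slot $p'$ the index $p'-g'$. Then $\mathcal H_n(K_J)$ is the submatrix of $G$ from the slots $p<n$ to the slots $p'\ge n+g'$.

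\begin{algm}\label{alg}
Given $G$, $r_T$, and $r_S$, proceed as follows.
\begin{enumerate}
\item On each block $\cI\times\cO$, including the fast blocks, truncate the SVD of $G_{\cO\cI}$ to rank $\capa(\cI,\cO)$. This turns $M_{\rm f}$ and $M_j$ into $\tilde M_{\rm f}$ and $\tilde M_j$. Let $\gamma_1$ be the largest discarded singular value, or zero if there is none.
\item For $0\le j\le J$, apply Lemma~\ref{lem:sdp} to $K_j$, with the level-$j$ cells as groups and $\rho_Q=\capa(Q,Q^c)$, to obtain $P_j$. Apply it to $K_j^T$, with $\rho_Q=\capa(Q^c,Q)$, to obtain $P_j'$. Let $\gamma_2$ be the largest of the resulting values $\eta/m$.
\item Apply Lemma~\ref{lem:hankel} to $K_J$, with $\rho=Nr_T+|E|r_S$, to obtain $\tilde K_J$. Let $\gamma_3$ be the corresponding value $\gamma_*$.
\item Set $F_J=P_J'\tilde K_JP_J$ and $F_j=P_j'(\tilde M_j+F_{j+1})P_j$ for $j=J-1,\ldots,0$. Return
\[
G_r=\tilde M_{\rm f}+F_0\qquad\mbox{and}\qquad\lb=\max\{\gamma_1,\gamma_2,\gamma_3\}.
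\]
\end{enumerate}
\end{algm}

The algorithm solves $2(J+1)$ SDPs. The rest of it, and the realization below, take polynomially many minimum cuts and matrix factorizations. All these problems have size polynomial in $N$, $L$, $r_T$, and the dimensions of the matrix $G$.

\subsection{Realization on the Graph}
To realize $G_r$, we use a single primitive: a pipelined sum followed by a broadcast.

\begin{lmm}\label{lem:transfer}
Let $U\cup U'$ be a piece, and let $z$ be within tree distance $\Delta$ of it. Let $M=(M_{kl})_{k\in U',\,l\in U}$ have rank at most $nw$, and let $\tau$ range over $n$ given integers, called hub times. Suppose each $l\in U$ holds a vector $v_l$ at the times $\tau-\delta(l,z)$. Then each $k\in U'$ can obtain, at the times $\tau+\delta(z,k)$, vectors that sum to $\sum_lM_{kl}v_l$.

This transfer needs no temporal states, and it uses only links within tree distance $O(1)$ of the piece. For each $\tau$, a link $(i,i')$ carries at most $w$ scalars sent at time $\tau-\delta(i,z)$, at most $w$ sent at time $\tau+\delta(z,i)$, and nothing else.
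\end{lmm}
\begin{proof}
Write $M_{kl}=\sum_\tau Y_{k\tau}R_{\tau l}$, where each $R_{\tau l}$ has $w$ rows. Choose a tree of shortest paths from $U$ to $z$, and another from $z$ to $U'$. At time $\tau-\delta(i,z)$, a vertex $i$ of the first tree adds the vectors that it has just received for this $\tau$. It also adds $R_{\tau i}v_i$ if $i\in U$, and forwards the sum. Thus $z$ has $\sum_lR_{\tau l}v_l$ at time $\tau$. This vector is relayed along the second tree, and $k$ multiplies it by $Y_{k\tau}$. The claim about the location of the links follows from Lemma~\ref{lem:geometry}(b), since a piece is a subtree.
\end{proof}

We call $w$ the width of the transfer.

\begin{thm}\label{thm:order}
Let $\mathcal G$ be $\Delta$-treelike and $r_T\ge r_S\ge1$. For every causal $G$ on a finite horizon, the output $G_r$ of Algorithm~\ref{alg} has a realization on $\mathcal G$ of order $(c\Lambda r_T,\,c\Lambda r_S)$.
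\end{thm}
\begin{proof}
Write $P_j=\Phi_j\Phi_j^T$ and $P_j'=\Psi_j\Psi_j^T$, where $\Phi_j$ and $\Psi_j$ have orthonormal columns and are block-diagonal over the cells of level $j$. Then $y=G_ru$ is computed by
\begin{align}
\xi_0&=\Phi_0^Tu,&\xi_j&=\Phi_j^T\Phi_{j-1}\xi_{j-1},\label{eq:up}\\
\zeta_J&=\Psi_J^T\tilde K_J\Phi_J\xi_J,&\zeta_j&=\Psi_j^T\tilde M_j\Phi_j\xi_j+\Psi_j^T\Psi_{j+1}\zeta_{j+1},\label{eq:down}
\end{align}
and $y=\tilde M_{\rm f}u+\Psi_0\zeta_0$. Let $Q$ be a cell of level $j$, with slot $p$ and cluster $S$. The parts $\xi_Q$ and $\zeta_Q$ of $\xi_j$ and $\zeta_j$ have dimension $O(H|S|r_T)$, by Lemmas~\ref{lem:blocks}(c) and~\ref{lem:sdp}. We keep them in registers spread evenly over $S$, with $O(Hr_T)$ entries per vertex. A register starts at zero and accumulates the vectors delivered to it. With $\lambda=\lambda_j$, our schedule will obey the following rules:
\begin{itemize}
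\item[(R1)] $\xi_Q$ is written only during $[p\lambda,(p+3)\lambda)$ and read only during $[(p+3)\lambda,(p+7)\lambda)$.
\item[(R2)] $\zeta_Q$ is written only during $[(p-9g)\lambda,(p-2)\lambda)$ and read only during $[(p-2)\lambda,(p+1)\lambda)$.
\end{itemize}
In particular, every register is complete before it is read. We run the schedule over all integer times. All values vanish before time $0$, and operations after time $L-1$ affect no output. So its restriction to the horizon is a model of the form (\ref{eq:model}).

\emph{Operations within a cluster.} A linear map of rank $O(H|S|r_T)$ between vectors held in a level-$j$ cluster $S$ can be executed within any slot $n$ of level $j$. If $|S|=1$, no link is needed. If $|S|\ge2$, then $\lambda\ge8$, and the rank is $O(H\lambda r_S)$ by (\ref{eq:cluster}). Apply Lemma~\ref{lem:transfer} to the internal route of $S$, with width $O(Hr_S)$ and hub times in $[n\lambda+\lambda/4,\,n\lambda+3\lambda/4)$. Distances in $S$ are at most $\lambda/4$, so all reads and writes fall in slot $n$.

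\emph{Changes of level.} At level $0$, we form $\xi_Q$ from the input at time $p$, and add the contribution of $\zeta_Q$ to the output at time $p$. Let $j\ge1$. We compute $\xi_Q$ from the children of $Q$, according to (\ref{eq:up}), in slot $p+2$. We pass $\zeta_Q$ to the children, according to the last term of (\ref{eq:down}), in slot $p-2$. Both are operations within $S$. In units of $\lambda_{j-1}$, these slots are $[2p+4,2p+6)$ and $[2p-4,2p-2)$. The children have slot $2p$ or $2p+1$, so (R1) and (R2) are respected on both levels.

\emph{The last level.} Step 3 of the algorithm realizes the first equation in (\ref{eq:down}) by a recursion with $O(Nr_T)$ states. Step $n$ of this recursion reads the current state and the part of $\xi_J$ for slot $n$. It produces the next state and the part of $\zeta_J$ for slot $n+g'$. Spread the states evenly over $V$, and execute step $n$ in slot $n+3$ as an operation within $V$. This obeys (R1) and (R2), and it needs $O(r_T)$ further scalars per vertex.

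\emph{Blocks of level $j$.} By Lemma~\ref{lem:blocks}(b) and (d), $\tilde M_j$ vanishes on a block unless $3g<\omega_j<9g$. For each remaining block, transfer its part of $\Psi_j^T\tilde M_j\Phi_j\xi_j$ through the hub of its route. Use the $\lambda$ hub times in slot $\alpha_j+6$. On an external route, width $O(r_S)$ suffices by Lemma~\ref{lem:blocks}(d). On an internal route, the block has one input cell, so either $|S|=1$ and no link is used, or width $O(Hr_S)$ suffices.

To check the timing, let $l$ belong to an input cell with slot $p$, and $k$ to an output cell with slot $p'$. Applying (\ref{eq:labels}) to the sites $(p\lambda,l)$ and $(p'\lambda,k)$ shows that every hub time $\tau$ satisfies
\[
(p+3)\lambda<\tau-\delta(l,z)<(p+7)\lambda,\qquad(p'-\omega_j+3)\lambda<\tau+\delta(z,k)<(p'-\omega_j+7)\lambda.
\]
Since $9\le\omega_j<9g$, these reads and writes obey (R1) and (R2).

\emph{Fast blocks.} Every path from $l\in U$ to $k\in U'$ meets $\cB(z)$, and so
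\[
\omega(a,b)=\max_{i\in\cB(z)}\big[(t-\delta(i,k))-(s+\delta(l,i))\big].
\]
By (\ref{eq:profile}), the slack is constant on a fast block, and one vertex $i$ attains the maximum throughout the block. If $\tilde M_{\rm f}$ is nonzero there, then $0\le\omega<4g$. Factor this part of $\tilde M_{\rm f}$ as $YR$, with inner dimension equal to its rank.

On an external route, the rank is $O(r_S)$. We use a transfer through $i$, with the single hub time $s+\delta(l,i)$, to send $Ru$ to each output vertex. It reads each input at the moment when that input occurs. The vector arrives $\omega$ steps before the output is due, and it is stored until then and multiplied by the relevant rows of $Y$.

On an internal route, the block is one pair of sites at the same vertex. If $\omega=0$, it is a feedthrough term. Otherwise its rank is $O(r_T)$, and the vertex stores $Ru$ for $\omega$ steps. By Lemma~\ref{lem:blocks}(b), all fast blocks together occupy $O(Hr_T)$ scalars per vertex.

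\emph{Dimensions.} By (R1) and (R2), a vertex holds parts of $O(1)$ registers per level at any time. Its temporal state therefore has dimension $O(H(J+1)r_T)$.

Now fix a level and a route, counting the fast blocks with level $0$. The route uses $O(1)$ hubs. By Lemma~\ref{lem:blocks}(b) and the schedule above, only $O(1)$ of its transfers share a hub and a hub time. By Lemma~\ref{lem:transfer}, the route thus puts $O(r_S)$ scalars per step on a link if it is external, and $O(Hr_S)$ if it is internal. Only $O(1)$ vertices lie within a bounded tree distance of a given link. So the link serves $O(H)$ external routes and $O(1)$ internal routes per level, and its spatial state has dimension $O(H(J+1)r_S)$. As $H(J+1)=O(\Lambda)$, the proof is complete.
\end{proof}

\section{Error Bounds}\label{sec:error}
The number $\lb$ bounds the error of every model within budget from below, and it controls the error of $G_r$ from above.

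\begin{thm}\label{thm:error}
Let $\mathcal G$ be $\Delta$-treelike and $r_T\ge r_S\ge1$. For every causal $G$ on a horizon of length $L$, the output of Algorithm~\ref{alg} satisfies
\[
\lb\le\inf_{\hat G\in\mathcal C(r_T,r_S)}\|G-\hat G\|\le\opt(G)\qquad\mbox{and}\qquad\|G-G_r\|\le c\,(\Lambda+\log L)\,\lb.
\]
In particular, $\|G-G_r\|\le c\,(\Lambda+\log L)\,\opt(G)$.
\end{thm}
\begin{proof}
Let $\hat G\in\mathcal C(r_T,r_S)$ and $\epsilon=\|G-\hat G\|$. On each block, $\hat G_{\cO\cI}$ has rank at most $\capa(\cI,\cO)$ and is within $\epsilon$ of $G_{\cO\cI}$. The Eckart--Young theorem gives $\gamma_1\le\epsilon$. The inputs and outputs of $\mathcal H_n(K_J)$ are separated by the arcs that end at time $n\lambda_J$, whose total weight is $Nr_T+|E|r_S$. The same argument gives $\gamma_3\le\epsilon$.

Next, fix a level $j$. For each cell $Q$, let $\Pi_Q$ be the orthogonal projection onto the row space of $\hat G_{Q^cQ}$. By (\ref{eq:cut}), $\Pi=\diag(\Pi_Q)$ is feasible in (\ref{eq:sdp}). Consider the columns of $\hat G[\cN_j^c]$ that belong to $Q$. By Lemma~\ref{lem:blocks}(a), each row of this submatrix is either zero or a row of $\hat G_{Q^cQ}$. Hence $\hat G[\cN_j^c](I-\Pi)=0$, and
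\[
\eta\le\|K_j(I-\Pi)\|=\big\|(G-\hat G)[\cN_j^c]\,(I-\Pi)\big\|\le m\epsilon.
\]
The column spaces of the matrices $\hat G_{QQ^c}$ give the same bound for $K_j^T$. Thus $\gamma_2\le\epsilon$. Together with Lemma~\ref{lem:cut}, this proves the lower bound.

For the upper bound, Lemma~\ref{lem:blocks}(b) shows that, on either side, a site occurs in $O(H)$ blocks of each level and in $O(H)$ fast blocks. By Lemma~\ref{lem:overlap}, $\|M_j-\tilde M_j\|$ and $\|M_{\rm f}-\tilde M_{\rm f}\|$ are $O(H)\gamma_1$. By Lemma~\ref{lem:sdp},
\[
\|K_j-P_j'K_jP_j\|\le\|(I-P_j')K_j\|+\|K_j(I-P_j)\|\le2\sqrt2\,m\gamma_2=O(H)\gamma_2.
\]
For $j<J$, the definition of $F_j$ gives
\[
K_j-F_j=(K_j-P_j'K_jP_j)+P_j'(M_j-\tilde M_j)P_j+P_j'(K_{j+1}-F_{j+1})P_j.
\]
Orthogonal projections do not increase norms, so $\|K_j-F_j\|\le O(H)\lb+\|K_{j+1}-F_{j+1}\|$. In the same way, Lemma~\ref{lem:hankel} gives $\|K_J-F_J\|\le O(H)\lb+2\lceil\log L\rceil\lb$. Summing over the levels and adding the error of the fast blocks, we obtain $\|G-G_r\|=O\big(H(J+1)+\log L\big)\lb$.
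\end{proof}

The case of zero error is a realization theorem. It plays the role that the Hankel rank criterion plays for a single system.

\begin{crly}\label{cor:exact}
On a $\Delta$-treelike graph, for $r_T\ge r_S\ge1$ and every finite horizon,
\[
\mathcal M(r_T,r_S)\subseteq\mathcal C(r_T,r_S)\subseteq\mathcal M(c\Lambda r_T,\,c\Lambda r_S).
\]
\end{crly}
\begin{proof}
A matrix $G\in\mathcal C(r_T,r_S)$ is causal and has $\lb=0$. Hence $G=G_r$, and Theorem~\ref{thm:order} applies.
\end{proof}

One may also prescribe a tolerance $\epsilon$. Take $r_T=r_S=r$, and increase $r$ from $1$ until $\lb\le\epsilon$. No model of order $(r',r')$ with $1\le r'<r$ meets the tolerance. The model returned has states of dimension $O(r\log^2N)$ and error $O(\log^2N+\log L)\,\epsilon$.

\section{Infinite Horizon and Eventually Time-Periodic Systems}\label{sec:etp}
Time now ranges over all $t\ge0$, and $\opt(G)$ refers to models on this horizon. Let $G(t,s)$ be the map from all inputs at time $s$ to all outputs at time $t$, and put $\kappa_n=\sup_s\|G(s+n,s)\|$. For an exponentially stable system with bounded state-space matrices, $\kappa_n$ decays exponentially.

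We recall two notions used by \cite{aboujaoude2017}. A model with uniformly bounded matrices is \emph{strongly stable} if there are uniformly bounded, uniformly positive definite weights $X^{(k)}(t)$ and $X^{(ij)}(t)$ for which
\begin{equation}\label{eq:strong}
A^{(k)}(t)^T\diag\big(X^{(k)}(t+1),X^{(k)}_\Out(t+1)\big)A^{(k)}(t)-\diag\big(X^{(k)}(t),X^{(k)}_\In(t)\big)
\end{equation}
is uniformly negative definite. Here $X^{(k)}_\In$ and $X^{(k)}_\Out$ are block-diagonal in the weights of the incoming and outgoing links. A model is \emph{$(h,q)$-eventually time-periodic} (ETP) if its matrices have period $q$ from time $h$ on.

\begin{thm}\label{thm:infinite}
Let $\mathcal G$ be $\Delta$-treelike, let $r_T\ge r_S\ge1$, and let $G$ be causal with $\sum_n\kappa_n<\infty$. For every integer $L\ge1$, applying Algorithm~\ref{alg} to windows of length $2L$ gives a strongly stable model $G_r$ on $\mathcal G$, of order $(c\Lambda r_T,\,c\Lambda r_S)$, with
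\[
\|G-G_r\|\le c\,(\Lambda+\log L)\,\opt(G)+\sum_{n>L}\kappa_n.
\]
If $G$ has an $(h,q)$-ETP realization and $L\ge h$ is a multiple of $q$, then two runs of the algorithm suffice, and $G_r$ is $(2L,L)$-ETP.
\end{thm}
\begin{proof}
For $p\ge0$, let $G^{[p]}$ be the part of $G$ with inputs in $[pL,(p+1)L)$ and outputs in $[pL,(p+2)L)$. The difference $G-\sum_pG^{[p]}$ contains only terms $G(t,s)$ with $t-s>L$. Summing by diagonals bounds its norm by $\sum_{n>L}\kappa_n$.

Restricting a competing model to the same inputs and outputs increases neither its order nor its error. So $\opt(G^{[p]})\le\opt(G)$. Apply Algorithm~\ref{alg} to each $G^{[p]}$, and let $G_r$ be the parallel connection of the resulting models $G_r^{[p]}$. At most two of them are active at a time. The windows with even $p$ are disjoint, as are those with odd $p$. The bounds of Theorems~\ref{thm:order} and~\ref{thm:error} are therefore at most doubled.

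In the proof of Theorem~\ref{thm:order}, choose each factorization so that the nonzero rows of its right factor are orthonormal. Choose an input-normal realization of $\tilde K_J$. The state-space matrices are then bounded in terms of $\|G\|$, $N$, $L$, $r_T$, and $\Delta$, uniformly in $p$. Take $\nu\ge1$ with $\nu\ge2\|A^{(k)}(t)\|^2$ for all $(t,k)$. Give each state of $G_r^{[p]}$ at time $t$ the weight $\nu^{(p+2)L-t}I$. These weights lie between $I$ and $\nu^{2L}I$. Since the models $G_r^{[p]}$ do not interact, (\ref{eq:strong}) is at most $-\frac12I$.

In the ETP case, the maps $G^{[p]}$ with $p\ge1$ are time shifts of one another. Use the same reduced model for all of them, and list the states of the older active copy first. The matrices of $G_r$ then have period $L$ from time $2L$ on.
\end{proof}

Thus strong stability is a property of the reduced order model, and it is not required of $G$. The bound on the order does not depend on $L$.

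\section{Illustrative Examples}\label{sec:examples}
\subsection{Truncation Is Not Near-Optimal}
Consider a two-way chain of $N$ subsystems, and let $G$ be the delay $y^{(1)}(t)=u^{(1)}(t-n)$ with $n=2N-2$. Realize it by a shift register in subsystem $1$, with no other states. This realization is strongly stable.

Suppose that BT, with any gramians, removes a state variable at some time $t\ge n$. The map from the inputs at times $t-n,\ldots,t-1$ to the outputs at times $t,\ldots,t+n-1$ then has rank less than $n$. For $G$, this map is the identity. The error is therefore at least $1=\|G\|$.

On the other hand, relaying the input to the far end of the chain and back realizes $G$ with order $(1,1)$. So $\opt(G)=0$ for $r_T=r_S=1$. From the input-output map alone, Theorem~\ref{thm:infinite} with $L=n$ produces an exact model whose states have dimension $O(\log^2N)$. Truncation needs dimension $2N-2$ to achieve any error below $\|G\|$, because it cannot move states from one place to another.

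\subsection{Cut Inequalities Do Not Suffice on Square Grids}
Let $\mathcal G$ be the two-way $n\times n$ grid, so that $N=n^2$, and let $L=3n-2$. Give each vertex one scalar input at time $0$ and one scalar output at time $3n-3$, and no others. Then $G$ is an arbitrary $N\times N$ matrix.

Every permutation matrix lies in $\mathcal M(1,1)$. Indeed, a permutation of the grid factors into a permutation within rows, one within columns, and another within rows \citep{leighton1992}. Each factor takes $n-1$ steps if every value moves straight to its destination and waits there. Values moving in the same direction never share a link at the same time, and each vertex stores at most one value.

Now let $\cI$ contain $n_1$ inputs and $\cO$ contain $n_2$ outputs. Some permutation matrix has rank $\min\{n_1,n_2\}$ on $\cI\times\cO$. By Lemma~\ref{lem:cut}, $\capa(\cI,\cO)\ge\min\{n_1,n_2\}$. Hence \emph{every} $N\times N$ matrix lies in $\mathcal C(1,1)$.

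After padding with zeros, a model of order $(r,r)$ has at most $NL(5r+1)^2$ parameters, and its input-output map is polynomial in them. If $5r+1\le\sqrt{n/3}$, there are fewer than $N^2$ parameters, so $\mathcal M(r,r)$ has measure zero. Thus the factor in Corollary~\ref{cor:exact} must grow at least as $N^{1/4}$ on square grids. Theorems~\ref{thm:order} and~\ref{thm:error} cannot both extend to these graphs with any lower bound that is valid for all of $\mathcal C(r_T,r_S)$.

\section{Conclusion}\label{sec:conclusion}
On treelike graphs with uniform budgets $r_T\ge r_S\ge1$, semidefinite programming gives structure-preserving models whose order and error are optimal up to polylogarithmic factors, along with a lower bound that certifies this. No structured gramians are needed. We do not know whether the logarithms can be removed. Long rings and one-way cascades are not covered, and square grids would require lower bounds that go beyond ranks across cuts.

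\end{document}
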